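\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cS}{{\cal S}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\mean}{\overline{V}}
\newcommand{\QIFone}{\mbox{QIF1}}
\newcommand{\QIFtwo}{\mbox{QIF2}}
\newcommand{\EqM}{\mbox{EqMean}}
\newcommand{\LeqM}{\mbox{LeqMean}}
\newcommand{\lta}{\mathsf{a}}
\newcommand{\ltc}{\mathsf{c}}

\begin{document}

\title{Comparing Mean Dynamic Leakage {\it \\ \large A Rice Theorem and a Dichotomy of Convex Measures\\ for Finite-State Programs with Output}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Comparing Mean Dynamic Leakage}
\institute{}
\maketitle

\begin{abstract}
Dynamic leakage measures what an attacker learns from one observed output. For a finite-state program that prints a word of unbounded length, the likelihood of each output is exactly computable. We ask for which measures the mean leakage over all outputs can be compared exactly between two programs. Our programs are almost surely terminating probabilistic Boolean while programs with an output command. The secret ranges over a fixed finite set, the prior has full support, and a measure is any real-valued convex function of the posterior.

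We prove that equality of means is decidable if and only if the measure is affine on each set of distributions with a common support. The measure QIF1 of Chu, Hashimoto and Seki is of this kind. No continuous measure is, except the affine ones, which give all programs the same mean.

The negative half follows from one reduction that does not depend on the measure. We construct a fixed program $Q$ such that no algorithm can tell the programs that are $Q$ with renamed outputs from the programs that leak strictly more than $Q$ under all remaining measures and all full-support priors at once. Hence no acceptance criterion that admits the former and excludes the latter is even semi-decidable.

\keywords{Quantitative information flow \and Dynamic leakage \and Undecidability \and Labelled Markov chain.}
\end{abstract}

\section{Introduction}
Quantitative information flow (QIF) assigns to a program a number that expresses how much its output reveals about its secret input. Many such numbers are in use, among them Shannon leakage, min-entropy leakage \cite{Sm09} and the $g$-leakages \cite{ACPS12}. They share one form: a convex function is applied to the attacker's posterior distribution, and the result is averaged over the outputs \cite{ACM16}. The value at a particular output, before averaging, is a {\it dynamic leakage} \cite{Bi16}.

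Chu, Hashimoto and Seki \cite{CHS19} introduced two notions of dynamic leakage and analyzed their complexity for Boolean programs. They pointed out that ease of calculation competes with precision. Their simpler notion, QIF1, records only which secrets remain possible, and so it ignores evidence that makes a secret unlikely without excluding it. Their programs return finitely many bits at termination, so that all averages are finite sums. A monitored program, however, usually keeps producing output while it runs.

\begin{example}\label{ex:intro}
Let $S$ be a uniformly distributed secret bit, and let $c_1\ {}_r[]_{1-r}\ c_2$ execute $c_1$ with probability $r$ and $c_2$ otherwise.
\begin{quote}
$X\gets\top$;\\
while $X$ do\\
\hspace*{1.5em}(output $S$) ${}_{3/4}[]_{1/4}$ (output $\neg S$);\quad skip ${}_{1/2}[]_{1/2}$ $X\gets\bot$\\
end
\end{quote}
If $\top$ is printed $k$ times and $\bot$ is printed $l$ times, the posterior odds of $S=\top$ are $3^{k-l}$. Thus there are infinitely many posteriors, although QIF1 is 0 for every output. Now change the program so that it negates every second printed bit. The behavior is different, but the outputs have merely been renamed, and the attacker learns exactly as much as before.
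\end{example}

One would like a tool that decides whether a change to a program has increased its leakage. This is the comparison problem of Yasuoka and Terauchi \cite{YT10}. There is some reason for hope in the setting of Example \ref{ex:intro}, because equality of output distributions, and hence non-interference, is decidable \cite{Tz92}. The problem is known to be undecidable for min-entropy leakage \cite{Ki18}, but that proof depends on the particular shape of the measure. This leaves the question whether some other measure is both sensitive to probabilities and decidable. We show that no convex measure is. Our contributions are the following.
\begin{itemize}
\item {\it A dichotomy} (Theorem \ref{th:dichotomy}). Fix a finite set of secrets, a full-support prior and any real-valued convex function of the posterior. Equality of mean leakage is decidable if and only if the function is {\it support-affine}, that is, affine on each set of distributions with a common support. QIF1 is support-affine. We assume neither continuity nor computability of the function.
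\item {\it One reduction for all measures} (Theorem \ref{th:main}). We construct a program $Q$ and a computable sequence of programs $P_m$. If a fixed universal machine does not halt on $m$, then $P_m$ is $Q$ with renamed outputs. If it halts, then $P_m$ has a strictly larger mean than $Q$ for every convex measure that is not support-affine and every full-support prior.
\item {\it A theorem in the style of Rice} \cite{Ri53} (Corollary \ref{cor:rice}). No recursively enumerable set of programs contains all programs of the first kind and none of the second. The set need not be defined by a measure. This yields undecidability for refinement and, with one secret bit, for the additive capacity of every continuous non-affine convex measure. The same programs, with added noise, give undecidability for every $f$-divergence with non-affine $f$.
\end{itemize}
These results concern exact comparison. Means of computable measures can still be approximated (Proposition \ref{pp:approx}).

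\medskip\par\noindent
{\bf Related work}
The {\it computational complexity} of QIF and of differential privacy has been studied for Boolean programs with finitely many outputs in \cite{YT10,CU12,CHS19,BGG22}. For unbounded interaction, Mestel \cite{Me19} decides whether a deterministic transducer leaks at a logarithmic or a linear rate.

The closest earlier results concern {\it labelled Markov chains}. Kiefer \cite{Ki18} proved that it is undecidable whether the total variation distance of two chains exceeds a rational threshold. For a uniform secret bit, this distance determines min-entropy leakage. His reduction starts from the emptiness problem for probabilistic automata. It uses the linearity of the absolute value on either side of zero, which has no counterpart for a strictly convex measure. Chistikov et al.\ obtained undecidability results for the quantities that define approximate and pure differential privacy \cite{CMP19,CKMP20}. On the positive side, Cortes et al.\ compute $L_p$ distances for even $p$ \cite{CMR07}, and the relative entropy of unambiguous automata \cite{CMRR06}. Each of these works treats particular quantities. Mestel \cite{Me22} has an undecidability theorem for a class of vulnerability measures, but it concerns optimization over entangled quantum strategies.

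On {\it definitions of leakage}, Alvim et al.\ \cite{ACM16} derive convexity from the data-processing inequality. Dynamic notions later than \cite{CHS19} include pointwise maximal leakage \cite{SCOS22} and the measure of Soares et al.\ \cite{SAF25}. The comparison of channels under all convex measures at once is Blackwell's order \cite{Bl53}, known in QIF as refinement \cite{MMSEM14}.

Our proof borrows four known {\it tools}: Conway's arithmetic form of counter machines \cite{Co87}, the device of running an automaton on a random printed word as in \cite{Ki18}, the splitting of subset sums by parity that goes back to Prouhet \cite{Pr51}, and the representation of convex measures as mixtures of Bayes errors \cite{LV06}.

\medskip\par\noindent
{\bf Structure of the remaining parts:}
Section \ref{sec:notions} defines the measures. Section \ref{sec:results} states the two theorems and proves the decidable case. Section \ref{sec:reduction} gives the reduction. Section \ref{sec:conseq} discusses its consequences and limits, and Section \ref{sec:concl} concludes.

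\section{Dynamic Leakage and Its Mean}\label{sec:notions}
Let $\cS$ be a finite set of secrets with $|\cS|\ge2$, and let $\Delta(\cS)$ be the set of probability distributions on $\cS$. A program $P$ determines, for each $s\in\cS$, a distribution $p_P(\cdot|s)$ on a countable set of outputs. We drop the subscript when $P$ is clear, and write $S$ and $O$ for the random secret and output. Unless stated otherwise, the prior $\pi\in\Delta(\cS)$ has full support. An output $o$ is {\it possible} if $p(o)=\sum_s\pi(s)p(o|s)$ is positive. Its posterior and its pre-image are
\[
\delta_o(s)=\frac{\pi(s)p(o|s)}{p(o)},\qquad
\pre(o)=\{s\mid p(o|s)>0\}=\supp(\delta_o).
\]

A {\it measure} is a convex function $V:\Delta(\cS)\to\Real$. The dynamic leakage of $o$ is $V(\delta_o)$, and its {\it mean} is
\[
\mean_\pi(P)=\sum_{o\ \mathrm{possible}}p(o)V(\delta_o).
\]
The sum converges absolutely, since a real-valued convex function on a simplex is bounded. Convexity ensures that merging outputs does not increase the mean.

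The value $V(\delta_o)$ does not depend on the actual secret, which is requirement (R2) of \cite{CHS19}. Subtracting from $V$ an affine function that supports it at $\pi$ makes $V$ non-negative, which is requirement (R1). This subtraction changes all means by the same constant, because the posteriors average to $\pi$. We therefore impose no normalization.

\begin{definition}
A measure $V$ is {\em support-affine} if, for every non-empty $A\subseteq\cS$, it is affine on the set $\{\delta\in\Delta(\cS)\mid\supp(\delta)=A\}$.
\end{definition}

\begin{example}
$\QIFone(o)=-\log\pi(\pre(o))$ is given by $V(\delta)=-\log\pi(\supp(\delta))$. This function is convex, because the support of a proper mixture is the union of the supports. It is clearly support-affine.
\end{example}

\begin{example}
A continuous measure is support-affine only if it is affine, and then all programs have the same mean. So none of the following is support-affine: negative Shannon entropy, negative guessing entropy, Bayes vulnerability $\max_s\delta(s)$, any non-affine $g$-vulnerability with finitely many guesses, the divergence $D_{KL}(\delta\|\pi)$, and the exponential $\max_s\delta(s)/\pi(s)$ of pointwise maximal leakage.
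\end{example}

The second notion of \cite{CHS19}, $\QIFtwo(o)=-\log p(o)$, agrees with QIF1 on deterministic programs. On probabilistic programs it is not a function of the posterior, and it is outside our classification.

We use two relations between programs. Both are deliberately very strong.
\begin{definition}
We call $P$ a {\em renaming} of $Q$, written $P\cong Q$, if there is a bijection $\sigma$ between their possible outputs with $p_P(o|s)=p_Q(\sigma(o)|s)$ for all $o$ and $s$. We write $P\succ Q$ if $\mean_\pi(P)>\mean_\pi(Q)$ for every measure $V$ that is not support-affine and every full-support prior $\pi$.
\end{definition}
If $P\cong Q$, then dynamic leakage has the same distribution in $P$ and in $Q$, for every measure and every prior.

For $\cS=\{0,1\}$, the relation $\succ$ can be verified on a one-parameter family. Put
\[
B_P(t)=\sum_o\min\{p_P(o|0),\ t\,p_P(o|1)\}\qquad(t>0).
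\]
Up to the factor $1+t$, this is the error probability of the best guess when the prior odds of $S=1$ are $t$. The next lemma is the standard integral representation \cite{LV06}, with attention to discontinuities at the endpoints.

\begin{lemma}\label{lm:bayes}
Let $\cS=\{0,1\}$, and suppose that
\begin{enumerate}
\item[(i)] $B_P(t)<B_Q(t)$ for all $t>0$, and
\item[(ii)] for each $s$, $\Pr[\pre(O)=\{s\}\mid S=s]$ is the same in $P$ and in $Q$.
\end{enumerate}
Then $\mean_\pi(P)\ge\mean_\pi(Q)$ for every measure $V$ and full-support prior $\pi$, and $P\succ Q$.
\end{lemma}
(Proof)
Write $V$ as a function $\psi$ of $r=\delta(0)$. On $(0,1)$, $\psi$ agrees with a continuous convex function $\psi_0$ on $[0,1]$. Let the non-negative Borel measure $\rho$ on $(0,1)$ be the second derivative of $\psi_0$. It is zero exactly when $V$ is support-affine. With $\lambda$ the affine function that agrees with $\psi_0$ at 0 and 1,
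\[
\psi_0(r)=\lambda(r)-\int\min\{r(1-y),(1-r)y\}\,d\rho(y).
\]
Substitute $r=\delta_o(0)$, multiply by $p(o)$ and sum over $o$. By Tonelli's theorem,
\[
\sum_op(o)\psi_0(\delta_o(0))=\lambda(\pi(0))-\int\pi(0)(1-y)\,B_P\Big(\frac{\pi(1)\,y}{\pi(0)(1-y)}\Big)\,d\rho(y).
\]
The integral is finite because $\psi_0$ is bounded. The same formula holds for $Q$. The function $\psi-\psi_0$ vanishes on $(0,1)$, so by (ii) it contributes equally to both means. By (i), $\mean_\pi(P)-\mean_\pi(Q)$ is therefore the integral of a strictly positive function with respect to $\rho$.
\qed

\section{Decidability Results}\label{sec:results}
\subsection{Program model}
We take the probabilistic Boolean while programs of \cite{CHS19} and add an output command:
\begin{align*}
c\ ::=\ &\mbox{skip}\mid X\gets e\mid\mbox{output }e\mid c;c\mid c\ {}_r[]_{1-r}\ c\\
&\mid\mbox{if }e\mbox{ then }c\mbox{ else }c\mbox{ end}\mid\mbox{while }e\mbox{ do }c\mbox{ end}.
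\end{align*}
Here $e$ is a Boolean expression and $r\in[0,1]$ is rational. There are no procedures. The input variables initially encode the secret, and all other variables are initially false. The output $O$ is the finite word printed up to termination. By a {\it program} we always mean one that terminates with probability 1 on every secret, which is a decidable condition.

Such a program is a finite Markov chain with rational probabilities and one initial state for each secret, in which some transitions print a letter. Conversely, every almost surely terminating chain of this kind can be written as a program. We describe programs in this form and use arbitrary finite alphabets, whose letters are printed in a fixed-length binary code.

Two standard facts will be used. First, for every $s$, the language $\{o\mid p(o|s)>0\}$ is effectively regular. Second, for a regular language $L$, the probability $\Pr[O\in L\mid S=s]$ is a computable rational number. It is an absorption probability in the product of the chain with a deterministic finite automaton (DFA) for $L$.

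\subsection{Assumption and overview}
Fix $\cS$, a full-support prior $\pi$ and a measure $V$. They are not part of the input, and they may involve arbitrary real numbers. We consider two problems.
\begin{quote}
Inputs: programs $P$ and $Q$.\\
Problem $\EqM$: Is $\mean_\pi(P)=\mean_\pi(Q)$?\\
Problem $\LeqM$: Is $\mean_\pi(P)\le\mean_\pi(Q)$?
\end{quote}
We abbreviate ``recursively enumerable'' to r.e. The two main theorems follow, and Table \ref{tbl:1} gives a summary.

\begin{theorem}\label{th:main}
For every finite $\cS$ with $|\cS|\ge2$, there are a $\Sigma^0_1$-complete set $H$ of positive integers, a program $Q$ and a computable sequence of programs $P_1,P_2,\ldots$ such that
\[
m\notin H\ \Rightarrow\ P_m\cong Q,\qquad\qquad m\in H\ \Rightarrow\ P_m\succ Q.
\]
\end{theorem}
(The proof occupies Section \ref{sec:reduction}.)

\begin{theorem}\label{th:dichotomy}
Let $\pi$ have full support and let $V:\Delta(\cS)\to\Real$ be convex. Then $\EqM$ is decidable if and only if $V$ is support-affine. If $V$ is not support-affine, then neither $\EqM$ nor $\LeqM$ is r.e., even when the second input is fixed to one program $Q$ that depends on neither $V$ nor $\pi$.
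\end{theorem}
(The proof follows Proposition \ref{pp:dec}.)

\begin{table}[h]
\caption{Exact comparison of means under a full-support prior}\label{tbl:1}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
convex measure & $\EqM$ & $\LeqM$\\ \hline
support-affine & decidable & decidable if coefficients are computable\\
(e.g., QIF1) & (Proposition \ref{pp:dec}) & (Proposition \ref{pp:dec})\\ \hline
all others & not r.e. & not r.e.\\
 & (Theorem \ref{th:dichotomy}) & (Theorem \ref{th:dichotomy})\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Support-affine case}
If $V$ is support-affine, there are reals $c_{A,s}$ $(s\in A\subseteq\cS)$ such that $V(\delta)=\sum_{s\in A}c_{A,s}\delta(s)$ whenever $\supp(\delta)=A$. We call the numbers $c_{A,s}\pi(s)$ the {\it coefficients}.

\begin{proposition}\label{pp:dec}
If $V$ is support-affine, then $\EqM$ is decidable. If moreover the coefficients are computable reals, as they are for QIF1 with a rational prior, then $\LeqM$ is decidable.
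\end{proposition}
(Proof)
The outputs with pre-image $A$ form a Boolean combination of the regular languages $\{o\mid p(o|s)>0\}$. Hence $u_{A,s}(P)=\Pr[\pre(O)=A\mid S=s]$ is a rational number computable from $P$. Since $p(o)\delta_o(s)=\pi(s)p(o|s)$,
\[
\mean_\pi(P)=\sum_{A}\sum_{s\in A}c_{A,s}\pi(s)\,u_{A,s}(P).
\]
So the means are equal if and only if the rational vector $u(P)-u(Q)$ is annihilated by a fixed real linear form. The rational vectors with this property form a fixed subspace of a finite-dimensional vector space over $\Rat$. This subspace is defined by finitely many rational equations, which can be built into the algorithm. If the means differ and the coefficients are computable, sufficiently precise approximation shows which is larger.
\qed

\subsubsection*{Proof of Theorem \ref{th:dichotomy}}
The decidable case is Proposition \ref{pp:dec}. Suppose that $V$ is not support-affine. By Theorem \ref{th:main}, each of $\mean_\pi(P_m)=\mean_\pi(Q)$ and $\mean_\pi(P_m)\le\mean_\pi(Q)$ is equivalent to $m\notin H$. The complement of $H$ is not r.e.
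\qed

\section{A Reduction Independent of the Measure}\label{sec:reduction}
Until Section \ref{subsec:general}, the secret is one bit. The programs print a random word that is meant to describe a halting computation, with an extra bit attached to its letters. $Q$ uses the bit patterns of odd parity. $P_m$ uses those of even parity when the computation starts from $m$. Neither program can check the computation. But in an incorrect computation some bit has no effect on the likelihoods, and flipping it matches even patterns with odd ones.

A correct computation leaves an alternating sum, which is a finite difference of high order. For a general convex function, such a difference may have either sign or vanish. We control it in three steps. First, random digits replace the function $\min\{x,t\}$ in $B_P(t)$, up to an exponentially small error, by a rational function whose differences have a known sign. Second, we use a machine whose counter at least doubles in each step. The difference is then only singly exponentially small, and exceeds the error when $1\le t<4$. Third, an independent noisy observation of the secret spreads the resulting inequality to all $t>0$.

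\subsection{Computations as words}
A FRACTRAN program is a finite list of positive fractions $g_\nu/q_\nu$ in lowest terms. The {\it rule} of a positive integer $m$ is the least $\nu$ such that $q_\nu$ divides $m$, and the {\it successor} of $m$ is then $mg_\nu/q_\nu$. If there is no such $\nu$, then $m$ is {\it final}. Let $H$ be the set of those $m$ from which a final number is reached in zero or more steps. FRACTRAN simulates register machines, so there is a list for which $H$ is $\Sigma^0_1$-complete \cite{Co87,Mi67}. We fix such a list, and we may assume
\begin{equation}\label{eq:growth}
g_\nu\ge2q_\nu\quad\mbox{for all }\nu.
\end{equation}
Indeed, multiply all numerators by a prime larger than $2\max_\nu q_\nu$. The $h$-th successor of $m$ is then multiplied by the $h$-th power of this prime, which does not affect divisibility by any $q_\nu$.

A {\it candidate} is a word
\[
w=\ltc^{\beta_0}\ \#\ w_1\ \#\cdots\#\ w_k\ \#\ \lta^{\alpha_{k+1}}\qquad(k\ge0,\ \beta_0\ge1,\ \alpha_{k+1}\ge1)
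\]
with the following properties. We number the segments between the symbols $\#$ from 0 to $k+1$, and let $\alpha_h$ and $\beta_h$ count the letters $\lta$ and $\ltc$ in segment $h$.
\begin{itemize}
\item For $1\le h\le k$, the number $\alpha_h$ is positive and has a rule $\nu$, and $w_h\in(\lta^{q_\nu}\ltc^{g_\nu})^+$. Thus $\beta_h$ is the successor of $\alpha_h$.
\item The number $\alpha_{k+1}$ is final.
\end{itemize}
Rules depend only on residues modulo $\prod_\nu q_\nu$, so the candidates form a regular language. We say that $w$ {\it starts from} $\beta_0$. It is {\it genuine} if $\beta_h=\alpha_{h+1}$ for $0\le h\le k$. If $m\in H$, exactly one genuine candidate starts from $m$. If $m\notin H$, none does.

A {\it position} of $w$ is an occurrence of $\lta$ or $\ltc$. Let $n$ be the number of positions, so $n\ge2$. For a position $\tau$ in segment $h$, let $e_\tau$ be the number of earlier occurrences of the same letter in that segment. Put
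\[
d_\tau=\begin{cases}\alpha_{h+1}&\mbox{if the letter is }\ltc,\\ \beta_{h-1}&\mbox{if the letter is }\lta,\end{cases}
\qquad\qquad\ell_\tau=d_\tau-e_\tau.
\]
For $b\in\{0,1\}^n$, with one bit for each position, let $|b|$ be the number of ones, and put
\begin{equation}\label{eq:x}
x_b=1+\sum_{\tau:\,b_\tau=0}e_\tau+\sum_{\tau:\,b_\tau=1}d_\tau=x_{\mathbf 0}+\sum_\tau b_\tau\ell_\tau.
\end{equation}

\begin{lemma}\label{lm:tests}
If a candidate is not genuine, then $\ell_\tau=0$ for some $\tau$. If it is genuine, then all $\ell_\tau$ are positive, $1\le x_b\le n^2$ for all $b$, and
\[
\prod_\tau\ell_\tau\ge(n/96)^n.
\]
\end{lemma}
(Proof)
If $\beta_h>\alpha_{h+1}$, some $\ltc$ in segment $h$ has $e_\tau=\alpha_{h+1}=d_\tau$. If $\beta_h<\alpha_{h+1}$, some $\lta$ in segment $h+1$ has $e_\tau=\beta_h=d_\tau$. This proves the first claim.

Let the candidate be genuine, and put $m_h=\beta_h=\alpha_{h+1}$ for $0\le h\le k$. Then $n=2\sum_hm_h$, and the numbers $\ell_\tau$ consist of two copies of $1,\ldots,m_h$ for each $h$. Also $x_b\le1+2\sum_hm_h^2\le1+n^2/2\le n^2$.

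The numbers $\omega_h=2m_h/n$ form a probability distribution. By (\ref{eq:growth}), $\omega_{k-l}\le2^{-l}$. Gibbs' inequality, applied with the weights $2^{-l-1}$, gives
\[
-\sum_h\omega_h\log_2\omega_h\le\sum_{l=0}^k(l+1)\,\omega_{k-l}\le\sum_{l\ge0}(l+1)2^{-l}=4.
\]
Using $m!\ge(m/3)^m$, we obtain
\[
\prod_\tau\ell_\tau=\prod_h(m_h!)^2\ge\prod_h(n\omega_h/6)^{n\omega_h}\ge(n/6)^n\,2^{-4n}=(n/96)^n.
\]
\qed

\subsection{The programs}
Let $K=2^{34}$ and
\[
\Gamma=\{\#\}\cup\big(\{\lta,\ltc\}\times\{0,1\}\times\{0,\ldots,K-1\}\big).
\]
A {\it decorated candidate} is a word $v=(w,b,z)\in\Gamma^*$ obtained from a candidate $w$ by attaching a bit $b_\tau$ and a digit $z_\tau$ to each position. Put $N=K^n$, and let $j\in\{0,\ldots,N-1\}$ be the number whose base-$K$ expansion is $z$. With $\xi_j=(2j+1)/(2N)$, define
\begin{equation}\label{eq:F}
\begin{aligned}
F_0(v)&=x_b\,(2j+1)&&=2N\,x_b\,\xi_j,\\
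F_1(v)&=2(N-1-j)+1&&=2N\,(1-\xi_j).
\end{aligned}
\end{equation}
Both values are positive integers.

\begin{lemma}\label{lm:count}
There are a finite alphabet $Y$ and DFAs $M_0,M_1$ over $\Gamma\times Y$ such that, for every decorated candidate $v$, $F_s(v)$ is the number of $y\in Y^{|v|}$ for which $M_s$ accepts $(v,y)$.
\end{lemma}
(Proof)
Call a function on decorated candidates a {\it counting function} if it has this form for some alphabet and some DFA. The constant 1 is a counting function. A product of counting functions is one, using the product of the alphabets. A sum is one, using the disjoint union of the alphabets and rejecting each $y$ that mixes them; note that $v$ is non-empty.

The numbers $j$ and $N-1-j$ count the digit strings that are lexicographically smaller and larger than $z$, with a blank at each $\#$. So they are counting functions. By the first expression in (\ref{eq:x}), $x_b-1$ is the number of pairs of positions $(\tau,\tau')$ that satisfy one of these conditions:
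\begin{itemize}
\item $b_\tau=0$, and $\tau'$ is an earlier occurrence of the same letter in the same segment;
\item $b_\tau=1$, $\tau$ is a $\ltc$, and $\tau'$ is an $\lta$ in the next segment;
\item $b_\tau=1$, $\tau$ is an $\lta$, and $\tau'$ is a $\ltc$ in the previous segment.
\end{itemize}
A DFA can check these conditions when $y$ marks $\tau$ and $\tau'$. Hence $F_0$ and $F_1$ are counting functions. We obtain a common alphabet by adding letters that lead to rejection.
\qed

\medskip
Define a probability distribution on $\Int$ by
\[
\gamma_i=\tfrac7{15}\,2^{-i}\quad(i\ge0),\qquad\qquad\gamma_i=\tfrac7{15}\,8^{i}\quad(i<0).
\]
For all $i\in\Int$ and $l\ge0$, it satisfies
\begin{equation}\label{eq:gamma}
\gamma_{-i}=4^{-i}\gamma_i,\qquad\gamma_{i+l}\le8^l\gamma_i,\qquad\gamma_{i-l}\le2^l\gamma_i.
\end{equation}
For a regular set $L$ of decorated candidates, the program $C[L]$ acts as follows on the secret $s$.
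\begin{enumerate}
\item[(1)] Print an integer $i$, chosen with probability $\gamma_i$ if $s=0$ and $\gamma_{-i}$ if $s=1$. It is printed as $|i|$ copies of its sign, followed by a separator.
\item[(2)] Repeatedly draw a uniform element of $\Gamma\cup\{\mathit{stop}\}$ until $\mathit{stop}$ is drawn. Print each letter, and privately draw a uniform element of $Y$ with it. This produces a printed word $v$ and a hidden word $y$. Meanwhile, run $M_s$ on $(v,y)$ and a DFA for $L$ on $v$.
\item[(3)] If both automata accept, print $\mathit{ok}$. Otherwise print $\mathit{fail}_s$, which reveals $s$.
\end{enumerate}
Step (1) is a random choice between two geometric loops, and step (2) stores only the states of the automata. So $C[L]$ is finite-state and terminates almost surely. Put $\mu(v)=(|\Gamma|+1)^{-|v|-1}$, $\gamma_i^{(0)}=\gamma_i$ and $\gamma_i^{(1)}=\gamma_{-i}$. Then
\begin{equation}\label{eq:prob}
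\begin{aligned}
p(i,v,\mathit{ok}\mid s)&=\begin{cases}\gamma_i^{(s)}\mu(v)\,|Y|^{-|v|}F_s(v)&\mbox{if }v\in L,\\0&\mbox{otherwise,}\end{cases}\\
p(i,v,\mathit{fail}_s\mid s)&=\gamma_i^{(s)}\mu(v)-p(i,v,\mathit{ok}\mid s).
\end{aligned}
\end{equation}

Let $L_*$ be the set of decorated candidates with $|b|$ odd. Let $L_m$ consist of the decorated candidates that start from $m$ and have $|b|$ even, together with those that do not start from $m$ and have $|b|$ odd. A DFA for $L_m$ is computable from $m$. We set
\[
Q=C[L_*],\qquad\qquad P_m=C[L_m].
\]

\subsection{Cancellation of incorrect computations}
For a genuine candidate, define
\begin{equation}\label{eq:G}
G(t)=\sum_{b\in\{0,1\}^n}(-1)^{|b|+1}\ \frac1N\sum_{j=0}^{N-1}\min\{x_b\,\xi_j,\ t(1-\xi_j)\}\qquad(t>0).
\end{equation}
We will use twice that $\sum_b(-1)^{|b|}\phi(b)=0$ for every affine function $\phi$ of $b$. This holds because $n\ge2$.

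\begin{lemma}\label{lm:cancel}
If $m\notin H$, then $P_m\cong Q$. If $m\in H$, then $P_m$ and $Q$ satisfy condition (ii) of Lemma \ref{lm:bayes}, and there is $\kappa>0$ such that
\[
B_Q(t)-B_{P_m}(t)=\kappa\sum_{i\in\Int}\gamma_i\,G(4^{-i}t)\qquad\mbox{for all }t>0,
\]
where $G$ belongs to the genuine candidate that starts from $m$.
\end{lemma}
(Proof)
Define $\sigma:\Gamma^*\to\Gamma^*$ as follows. If $v=(w,b,z)$, where the candidate $w$ starts from $m$ and is not genuine, flip $b_\tau$ at the first position with $\ell_\tau=0$. This position exists by Lemma \ref{lm:tests} and depends only on $w$. Leave all other words unchanged. Then $\sigma$ is a length-preserving involution. On decorated candidates it preserves $F_0$ and $F_1$, by (\ref{eq:x}). Unless $v$ decorates a genuine candidate that starts from $m$, we have $v\in L_m$ if and only if $\sigma(v)\in L_*$. For all these $v$, (\ref{eq:prob}) shows that the output $(i,v,\cdot)$ of $P_m$ has the same likelihoods as the output $(i,\sigma(v),\cdot)$ of $Q$. If $m\notin H$, this covers every output, and $P_m\cong Q$.

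Let $m\in H$, with genuine candidate $w$. Only the words $v=(w,b,z)$ remain. They all have the same length, so $\mu(v)|Y|^{-|v|}$ has a common value $\kappa_0>0$. Those with $|b|$ odd are in $L_*$, and those with $|b|$ even are in $L_m$. Outputs ending in $\mathit{fail}_s$ contribute nothing to $B$. By (\ref{eq:F}), (\ref{eq:gamma}) and (\ref{eq:prob}), an output $(i,v,\mathit{ok})$ with $v$ in the respective language contributes
\[
2N\kappa_0\,\gamma_i\min\{x_b\,\xi_j,\ 4^{-i}t\,(1-\xi_j)\}.
\]
Summing over $i$, $b$ and $j$ gives the formula with $\kappa=2N^2\kappa_0$.

Finally, $F_0$ and $F_1$ are positive, so a possible output has pre-image $\{s\}$ exactly when it ends in $\mathit{fail}_s$. For fixed $z$, $F_s(w,b,z)$ is affine in $b$, so its sums over odd and over even $b$ agree. Hence $\mathit{ok}$, and therefore $\mathit{fail}_s$, has the same probability given $s$ in both programs.
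\qed

\subsection{Contribution of the correct computation}
Fix a genuine candidate and put $\eta=2^{n+1}n^2/N$.

\begin{lemma}\label{lm:G}
The function $G$ has the following properties.
\begin{enumerate}
\item[(a)] $G(t)=0$ if $t\le1/(2N)$ or $t\ge2Nn^2$.
\item[(b)] $G(t)\ge-\eta\min\{1,t\}$ for all $t>0$.
\item[(c)] $G(t)\ge576^{-n}/(4n^2)-\eta$ if $1\le t\le4$.
\end{enumerate}
\end{lemma}
(Proof)
Both $\xi_j$ and $1-\xi_j$ lie in $[1/(2N),1]$, and $1\le x_b\le n^2$. If $t\le1/(2N)$, each minimum in (\ref{eq:G}) equals $t(1-\xi_j)$. If $t\ge2Nn^2$, it equals $x_b\xi_j$. In both cases it is affine in $b$, which proves (a).

For $x,t>0$, the graph of $\xi\mapsto\min\{x\xi,t(1-\xi)\}$ over $[0,1]$ is a triangle of height $xt/(x+t)\le\min\{x,t\}$. Its integral is
\[
\frac{xt}{2(x+t)}=\frac t2-\frac{t^2}{2(x+t)}.
\]
For $x=x_b$, its total variation is at most $2n^2\min\{1,t\}$. A Riemann sum with $N$ equal cells differs from the integral by at most the total variation divided by $N$. Applying this to the $2^n$ terms of (\ref{eq:G}) gives
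\begin{equation}\label{eq:riemann}
|G(t)-G^*(t)|\le\eta\min\{1,t\},\qquad\mbox{where}\quad G^*(t)=\frac{t^2}2\sum_b\frac{(-1)^{|b|}}{x_b+t}.
\end{equation}
By (\ref{eq:x}) and $n$ applications of the fundamental theorem of calculus,
\[
\sum_b\frac{(-1)^{|b|}}{x_b+t}
=\int_0^{\ell_1}\!\!\cdots\!\int_0^{\ell_n}\frac{n!\ dy_n\cdots dy_1}{(x_{\mathbf 0}+y_1+\cdots+y_n+t)^{n+1}}
\ \ge\ \frac{n!\,\prod_\tau\ell_\tau}{(n^2+t)^{n+1}}.
\]
So $G^*$ is positive, and (b) follows from (\ref{eq:riemann}). If $1\le t\le4$, then $n^2+t\le2n^2$, and Lemma \ref{lm:tests} gives
\[
G^*(t)\ge\frac12\cdot\frac{(n/3)^n(n/96)^n}{(2n^2)^{n+1}}=\frac{576^{-n}}{4n^2}.
\]
Together with (\ref{eq:riemann}), this proves (c).
\qed

\medskip
In the last display, the factor $n^{2n}$ cancels. This is the purpose of assumption (\ref{eq:growth}): it lets one fixed base $K$ serve computations of every length.

\begin{lemma}\label{lm:positive}
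$\sum_{i\in\Int}\gamma_i\,G(4^{-i}t)>0$ for every $t>0$.
\end{lemma}
(Proof)
Choose $i_0$ such that $t_0=4^{-i_0}t$ lies in $[1,4)$. We divide the sum by $\gamma_{i_0}$ and bound the terms by (\ref{eq:gamma}) and Lemma \ref{lm:G}.

Let $i=i_0+l$ with $l\ge1$. By (b), the term is at least $-8^l\eta\,4^{-l}t_0\ge-4\eta\,2^l$. By (a), it vanishes unless $4^l<8N$, in which case $2^l<3\sqrt N$. These terms therefore add up to at least $-24\eta\sqrt N$.

Let $i=i_0-l$ with $l\ge0$. By (b), the term is at least $-\eta\,2^l$. For $l=0$, (c) improves this bound by $576^{-n}/(4n^2)$. By (a), the term vanishes unless $4^l<2Nn^2$, in which case $2^l<\frac32n\sqrt N$. These terms add up to at least $576^{-n}/(4n^2)-3n\eta\sqrt N$.

Since $24+3n\le15n$ and $\sqrt N=2^{17n}$, the whole sum divided by $\gamma_{i_0}$ is at least
\[
\frac{576^{-n}}{4n^2}-\frac{30\,n^3\,2^n}{2^{17n}}.
\]
This is positive if $120\,n^5\cdot1152^n<2^{17n}$. The inequality holds because $120\,n^5\le64^n$ for $n\ge2$, and $64\cdot1152<2^{17}$.
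\qed

\medskip
By Lemmas \ref{lm:cancel} and \ref{lm:positive}, $P_m$ and $Q$ satisfy both conditions of Lemma \ref{lm:bayes} when $m\in H$. This proves Theorem \ref{th:main} for $|\cS|=2$.

\subsection{Arbitrary sets of secrets}\label{subsec:general}
Let $J$ be the set of pairs $(A,s)$ with $s\in A\subseteq\cS$ and $|A|\ge2$. For a program $R$ with a one-bit secret, define a program $\widehat R$ with secrets in $\cS$ as follows. It prints a uniformly random $(A,s)\in J$, and then prints whether $S\in A$. If $S\notin A$, it stops. Otherwise it runs $R$ on the bit 0 if $S=s$, and on the bit 1 if $S\ne s$. We show that $\widehat P_m$ and $\widehat Q$ satisfy Theorem \ref{th:main}.

If $m\notin H$, the renaming between $P_m$ and $Q$ gives $\widehat P_m\cong\widehat Q$. Let $m\in H$, let $\pi$ have full support, and let $V$ be a measure. Write $\pi_A$ for $\pi$ conditioned on $A$, and $\mathbf 1_s$ for the point mass at $s$. Outputs that report $S\notin A$ contribute equally to the two means. Given $(A,s)$ and $S\in A$, the bit passed to $R$ is 0 with probability $\pi_A(s)\in(0,1)$. If its posterior probability of being 0 is $r$, the posterior on $\cS$ is
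\[
\delta_{A,s}(r)=r\,\mathbf 1_s+(1-r)\,\pi_{A\setminus\{s\}}.
\]
Hence $\mean_\pi(\widehat P_m)-\mean_\pi(\widehat Q)$ is a combination, with the positive weights $\pi(A)/|J|$, of the differences between the means of $P_m$ and $Q$ for the convex functions $r\mapsto V(\delta_{A,s}(r))$. By Lemma \ref{lm:bayes}, it is positive unless all these functions are affine on $(0,1)$.

It remains to show that $V$ is support-affine in that case. Fix $A$ with $|A|\ge2$. Let $\lambda$ be an affine function that supports the restriction of $V$ to $\Delta(A)$ at the relative interior point $\pi_A$. Then $W=V-\lambda$ is convex and non-negative on $\Delta(A)$, and $W(\pi_A)=0$. For each $s\in A$, the open segment $\{\delta_{A,s}(r)\mid0<r<1\}$ contains $\pi_A$. On this segment $W$ is affine and non-negative and has a zero, so it vanishes. In particular, $W$ vanishes at $(1-\varepsilon)\mathbf 1_s+\varepsilon\pi_A$ for all $s\in A$ and $0<\varepsilon<1$. Any $\delta$ with support $A$ is a convex combination of these points when $\varepsilon$ is small, with weights $(\delta(s)-\varepsilon\pi_A(s))/(1-\varepsilon)$. By convexity $W(\delta)\le0$, so $V(\delta)=\lambda(\delta)$. Thus $V$ is support-affine, and Theorem \ref{th:main} is proved.
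\qed

\section{Consequences and Limits}\label{sec:conseq}
\subsection{Other criteria for security}
Theorem \ref{th:main} also applies to criteria that are not means. Let $Q$ be the program of that theorem. For a program $R$ and a rational $0<\varepsilon\le1$, let $Q\oplus_\varepsilon R$ run $Q$ with probability $\varepsilon$ and $R$ otherwise, after printing which was chosen.

\begin{corollary}\label{cor:rice}
Let $Q'$ be $Q$ or any program $Q\oplus_\varepsilon R$. If a set of programs contains every $P\cong Q'$ and no $P\succ Q'$, then it is not r.e.
\end{corollary}
(Proof)
For $Q'=Q$, the set contains $P_m$ exactly when $m\notin H$. Otherwise use $P_m\oplus_\varepsilon R$. The operation $\oplus_\varepsilon$ preserves $\cong$. It preserves $\succ$ because it combines means linearly.
\qed

\medskip
Consider a verifier that tries to certify that $P$ is no worse than $Q$. Allow it to run forever. Allow it also to choose, for each $P$, whichever full-support prior and whichever measure outside the support-affine class suit it best. If it is sound, it still fails to certify some program that differs from $Q$ only in the names of its outputs. Moreover, such reference programs lie arbitrarily close to any given program $R$.

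The corollary covers refinement, that is, the set of $P$ whose output can be obtained from that of $Q$ by a randomized post-processing. This set contains all renamings. By the data-processing inequality for Shannon leakage, it contains no $P\succ Q$. The same holds for the set of $P$ that have the same distribution of posteriors as $Q$ under a fixed full-support prior.

Maximizing over priors does not restore decidability. The additive capacity of $P$ is $\max_\pi(\mean_\pi(P)-V(\pi))$, where $\pi$ ranges over all priors.

\begin{corollary}
Let $|\cS|=2$ and let $V$ be a continuous measure that is not affine. The set of programs whose additive capacity is at most that of $Q$ is not r.e.
\end{corollary}
(Proof)
The function $\pi\mapsto\mean_\pi(Q)-V(\pi)$ is continuous by dominated convergence. It is non-negative, and it is zero at the two point masses. So it attains its maximum at some full-support prior. At that prior, every $P\succ Q$ has a larger value. Apply Corollary \ref{cor:rice}.
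\qed

\medskip
Our programs reveal the secret with positive probability, so some divergences between their two output distributions are infinite. Noise removes this problem. Let $f:(0,\infty)\to\Real$ be convex. For a one-bit program whose likelihood ratios lie in a compact subinterval of $(0,\infty)$, put
\[
D_f(P)=\sum_{o\ \mathrm{possible}}p(o|1)\,f\big(p(o|0)/p(o|1)\big).
\]

\begin{corollary}
If $f$ is convex and not affine, there is $c>1$ such that equality of $D_f$ is undecidable for one-bit programs with all likelihood ratios in $[1/c,c]$. If $f$ is strictly convex, this holds for every $c>1$.
\end{corollary}
(Proof)
Choose a rational $c>1$ such that $f$ is not affine on $(1/c,c)$. If $f$ is strictly convex, $c$ can be arbitrarily close to 1. Let $\zeta=1/(1+c)$, and let $R^\zeta$ privately flip the secret with probability $\zeta$ before running $R$. Its likelihood ratios lie in $[1/c,c]$. With $y=\zeta+(1-2\zeta)\delta(0)$, define
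\[
V(\delta)=2(1-y)\,f\big(y/(1-y)\big).
\]
This is a perspective of $f$ composed with an affine map, so it is continuous and convex. It is not affine, by the choice of $c$. For the uniform prior $\pi$, direct substitution gives $D_f(R^\zeta)=\mean_\pi(R)$. By Theorem \ref{th:main}, $D_f(P_m^\zeta)=D_f(Q^\zeta)$ if and only if $m\notin H$.
\qed

\subsection{What remains computable}
The gap between $P_m$ and $Q$ can be arbitrarily small, so the reduction does not prevent approximation. The next proposition also shows that the exclusion of all $P\succ Q'$ in Corollary \ref{cor:rice} cannot be weakened to mere non-triviality, as in Rice's original theorem.

\begin{proposition}\label{pp:approx}
Let $\pi$ be rational with full support, and let $V$ be a measure that can be computed to any precision at rational points.
\begin{enumerate}
\item[(a)] $\mean_\pi(P)$ can be computed from $P$ to any precision. If $V$ is not support-affine, then $\EqM$ and $\LeqM$ are $\Pi^0_1$-complete.
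\item[(b)] For every rational $\varepsilon>0$, there is a non-decreasing function $\phi:\Real\to\Rat$ with $|\phi(x)-x|\le\varepsilon$ for all $x$, such that $\phi(\mean_\pi(P))$ is exactly computable from $P$.
\end{enumerate}
\end{proposition}
(Proof)
(a) Each $p(o)$ and $\delta_o$ is rational and computable. Enumerate outputs until their total probability is close to 1. Since $V$ is bounded, the remaining outputs contribute little. Strict inequalities between means are therefore r.e., and both problems are in $\Pi^0_1$. Hardness follows from Theorem \ref{th:main}.

(b) There are countably many programs. So there is $\chi\in[0,1]$ such that $\mean_\pi(P)/\varepsilon-\chi$ is never an integer. By (a), the excluded values form a uniformly computable sequence, and Cantor's nested-interval construction yields a computable such $\chi$. Put $\phi(x)=\varepsilon\lceil x/\varepsilon-\chi\rceil$. The ceiling of a computable real that is not an integer can be found by approximation.
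\qed

\medskip
Thus a suitably rounded Shannon leakage is invariant under renaming, obeys the data-processing inequality, and can be compared exactly. The price is that it misses some strict increases of leakage. By Corollary \ref{cor:rice}, every renaming-invariant score with decidable comparison misses an increase on which all non-support-affine measures and all full-support priors agree.

\section{Conclusion}\label{sec:concl}
We classified the real-valued convex measures of dynamic leakage by whether equality of their means is decidable, for almost surely terminating finite-state programs with output and a full-support prior. The decidable measures are exactly the support-affine ones. For exact comparison, the trade-off between ease of calculation and precision noted in \cite{CHS19} is therefore unavoidable: a convex measure with decidable equality sees a program only through the joint distribution of the secret and the pre-image, as QIF1 does. One family of programs witnesses undecidability for all other convex measures at once.

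Three questions are not settled here: (1) the corresponding classification for non-convex functions of the posterior; (2) the classification for comparison with a rational threshold, since we do not claim that $\mean_\pi(Q)$ is rational; and (3) which natural subclasses of programs admit exact comparison for more measures.

\end{document}
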